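\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mathpazo}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\dA}{\delta_{\mathrm{A}}}
\newcommand{\dN}{\delta_{\mathrm{N}}}
\newcommand{\dL}{\delta_{\mathrm{L}}}
\newcommand{\dR}{\delta_{\mathrm{R}}}
\newcommand{\dH}{\delta_{\mathrm{H},k}}
\newcommand{\db}{\bar{\delta}}

\begin{document}
\title{How Much Do Privacy Accountants Lose?}
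\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A privacy accountant bounds the privacy leakage of a composition from summaries of its steps. Bok recently showed that for one version of DP-SGD, a R\'enyi accountant can outperform the ``lossless'' accountants based on privacy loss distributions or $f$-DP. How far from the truth can each accountant be? We answer this for arbitrary mechanisms. Suppose that a $T$-step composition is in fact $(\eps,\delta)$-DP, and allow a constant-factor increase in $\delta$. In the worst case, lossless accountants report $\Theta(\eps\sqrt{\log T}+\eps^2\log T/\log(1/\delta))$. The accountant based on approximate R\'enyi DP reports at most $(2+o(1))\eps$ as $\delta\to0$, uniformly over $T$ and the mechanisms, and the constant $2$ is optimal. We then give a hybrid accountant that reports $(1+\eta)\eps$, for any fixed $\eta>0$ and all $\eps\ge\eta$. Its bound is matched by a non-adaptive adversary. Hence, if every non-adaptive composition of given mechanisms is $(\eps,\delta)$-DP, then every adaptive composition is $((1+\eta)\eps,O_\eta(\delta))$-DP.
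\end{abstract}

\tableofcontents

\section{Introduction}

Most algorithms with differential privacy (DP) \cite{dmns06}, including DP-SGD \cite{acg16}, access the data many times. Their guarantees come from an \emph{accountant}, which summarizes each step and then combines the summaries. R\'enyi accountants \cite{mir17} record the worst-case R\'enyi divergences of each step. Lossless accountants \cite{smm19,kjh20,glw21,drs22,zdw22} record the worst-case hockey-stick divergences, that is, the whole $(\eps,\delta)$ curve of each step.

Lossless accountants are exact if each step has one input that is worst at every point of its curve. In general no such input exists, and the composed bound may be attained by no adversary. Lebeda, Regehr, Kamath and Steinke \cite{lrks25} noticed that for DP-SGD with fixed-size batches under replace adjacency, lossless accounting does not always outperform R\'enyi accounting. Bok \cite{bok26} sharpened the R\'enyi bound in this setting and obtained values of $\eps$ up to about $13\%$ below the lossless ones. That paper closes by asking about the powers and limits of accountants in general, and in particular whether the hockey-stick inequalities can be imposed on only part of their range.

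These comparisons measure one upper bound against another, for one mechanism. We measure the accountants against the true privacy curve, for all mechanisms, and ask: how much can each of them lose, and is there one that loses almost nothing?

\subsection{Our contributions}

Table~\ref{tab} summarizes the answers. The upper bounds hold for any number of steps. The steps may differ from each other and need not satisfy any moment, symmetry or regularity condition.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Accountant & Worst-case reported $\eps$ & Reported $\delta$ & Result\\
\midrule
Lossless & $\Theta\big(\eps\sqrt{\log T}+\eps^2\log T/\log(1/\delta)\big)$ & $3\delta$ & Theorem~\ref{thm:lossless}\\
Approximate R\'enyi & $(2+o(1))\eps$ as $\delta\to0$ & $3\delta$ & Theorem~\ref{thm:renyi}\\
Hybrid (new) & at most $(1+\eta)\eps$ & $O_\eta(\delta)$ & Theorem~\ref{thm:hybrid}\\
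\bottomrule
\end{tabular}
\caption{What each accountant reports for a $T$-step composition that is in fact $(\eps,\delta)$-DP. The theorems give the parameter ranges.}
\label{tab}
\end{table}

Our main result is the last row (Section~\ref{sec:hybrid}). The hybrid accountant uses hockey-stick divergences only at finitely many orders above $1$, and handles the rest with clipped R\'enyi moments. This gives a valid relaxation of the kind asked for in \cite{bok26}. We prove it tight by constructing a \emph{non-adaptive} adversary, which also shows that adaptivity is nearly free in composition (Corollary~\ref{cor:adaptive}).

The first two rows reverse the usual ranking of the existing accountants, as far as the worst case is concerned. A R\'enyi accountant that may discard an event of small probability is within a factor of about two of the truth (Section~\ref{sec:renyi}). Lossless accountants are within no constant factor, even for DP-SGD once its batch size and noise level may be chosen adaptively from a finite list (Section~\ref{sec:lossless}). Taking the better of the two accountants still loses a factor of two.

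The two accountants fail for different reasons. A R\'enyi bound is a convex relaxation, which lets the adversary collect a fraction of a jump in the privacy loss. This costs at most one jump, so it matters only when jumps are large. A lossless bound lets the adversary use a different input at every scale of the privacy loss simultaneously. This matters because small jumps can come in about $\log T$ scales. The hybrid accountant uses each method where it is accurate.

\subsection{Related work}

\paragraph*{Privacy accounting.} The composition theorems of \cite{drv10,kov15} concern the worst mechanisms with given $(\eps,\delta)$ parameters. Composition of dominating pairs \cite{drs22,zdw22} is optimal for the worst mechanisms with given privacy curves. Our benchmark is instead the mechanisms actually being composed. Approximate R\'enyi DP is due to Bun and Steinke \cite{bs16} and Papernot and Steinke \cite{ps22}. We know of no earlier bound on the ratio between these accountants and the true curve for general mechanisms.

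\paragraph*{The cost of adaptivity.} Dong, Durfee and Rogers \cite{ddr20} showed that adaptive composition of exponential mechanisms leaks strictly more than non-adaptive composition, and described the former by a recursion. Hayashi \cite{hay09} showed that adaptivity does not improve the error exponents for discriminating two fixed classical channels as $T\to\infty$. Our comparison is non-asymptotic and uniform over the mechanisms.

The closest general bound we know is due to Regehr et al.\ \cite{rhl26}, who study privacy filters (see also \cite{tkrh26}) and characterize adaptive privacy loss by a Bellman equation. For symmetric pairs, their Theorem~17 turns a non-adaptive $(\eps,\delta)$ guarantee into an adaptive $(\chi(\eps+1),\chi\delta)$ guarantee, where $\chi$ is polylogarithmic in $T$, $1/\eps$ and $1/\delta$. They also allow the set of available mechanisms to depend on earlier choices, which we do not. In the standard model of composition, we obtain the factors $1+\eta$ and $O_\eta(1)$.

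\paragraph*{Sums of independent random variables.} Separating large jumps from a truncated exponential moment is a classical idea \cite{fn71}. Hahn and Klass \cite{hk97} showed that such a bound determines i.i.d.\ tail probabilities up to a square. Klass and Nowicki \cite{kn07} showed that it determines quantiles of symmetric sums up to constant factors. In those works the summands have fixed laws, whereas here an adversary chooses them. We also use exponential tilting, Efron--Stein resampling, and the stopping argument of Hoffmann-J{\o}rgensen \cite{hj74}. The logarithm in Theorem~\ref{thm:lossless} reflects a feature of Scarf's bound \cite{sca58}: the supremum of $\E(Y-y)_+$ over all $Y$ with a given mean and variance decays only like $1/y$. Mixtures of randomized responses at many scales, which we use for the lower bound, serve as a proof device in \cite{rhl26}.

\subsection{Notations}

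We write $[T]\triangleq\{1,\dots,T\}$, use $\vee$ and $\wedge$ for maximum and minimum, and put $y_+\triangleq y\vee0$ and $y_-\triangleq(-y)_+$. Logarithms are natural. Constants hidden by $O$, $\Omega$ and $\Theta$ are universal unless a subscript says otherwise.

\section{Preliminaries}\label{sec:prelim}

\subsection{Composition and its privacy curves}

For a pair of distributions $(P,Q)$, the \emph{privacy loss} of an outcome $\omega$ is $\log\frac{\mathrm dP}{\mathrm dQ}(\omega)$. We write $X\in(-\infty,\infty]$ for the privacy loss of $\omega\sim P$, and call its law the privacy loss distribution (PLD). The hockey-stick and R\'enyi divergences are
\[
H_\gamma(P\|Q)\triangleq\sup_E\{P(E)-\gamma Q(E)\}=\E(1-\gamma e^{-X})_+,\qquad D_{1+\lambda}(P\|Q)\triangleq\frac1\lambda\log\E e^{\lambda X}.
\]
The following is immediate from the first formula.

\begin{fact}\label{fact:event}
If $H_{e^\eps}(P\|Q)\le\delta$ and $P(E)\ge e^aQ(E)$ with $a>\eps$, then $P(E)\le\delta/(1-e^{\eps-a})$. This applies in particular to $E=\{X\ge a\}$.
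\end{fact}

\begin{definition}[Steps and compositions]
A \emph{step} is a nonempty set of pairs. Given steps $\calF_1,\dots,\calF_T$, an \emph{adaptive composition} selects $(P_t,Q_t)\in\calF_t$ as a measurable function of the earlier outcomes. The next outcome is drawn from $P_t$ in one world and from $Q_t$ in the other. The composition is \emph{non-adaptive} if all pairs are fixed in advance. We write $\dA(\eps)$ and $\dN(\eps)$ for the supremum of $H_{e^\eps}$ between the two laws of the transcript, over adaptive and non-adaptive compositions respectively.
\end{definition}

A mechanism $\mathcal A_t$ with auxiliary input $\theta$ gives the step consisting of the pairs $(\mathcal A_t(S,\theta),\mathcal A_t(S',\theta))$. The adjacent datasets $S,S'$ may be held fixed, or chosen by the adversary as in \cite{drv10}; our results cover both conventions. Thus $\dA$ is the true privacy curve of the composition, and $\dN\le\dA$. The privacy loss of a transcript is $\sum_tX_t$.

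A pair is \emph{symmetric} if exchanging $P$ and $Q$ preserves its PLD. We specify a discrete symmetric PLD by its positive atoms. A mass $q$ at $y>0$ comes with a mass $qe^{-y}$ at $-y$, and the remaining mass is at $0$.

\subsection{Lossless accountants and R\'enyi accountants}

A pair $(\bar P,\bar Q)$ \emph{dominates} a step $\calF$ if $H_\gamma(\bar P\|\bar Q)\ge\sup_{\calF}H_\gamma(P\|Q)$ for all $\gamma\ge0$. It does so \emph{tightly} if equality always holds.

\begin{fact}[{\cite[Proposition 8 and Theorem 10]{zdw22}}]\label{fact:dom}
Every step has a tightly dominating pair. If $(\bar P_t,\bar Q_t)$ dominates $\calF_t$ for each $t$, then $(\otimes_t\bar P_t,\otimes_t\bar Q_t)$ dominates every adaptive composition.
\end{fact}

\begin{definition}[Lossless accountant]
With $(\bar P_t,\bar Q_t)$ tightly dominating $\calF_t$, let $\dL(\eps)\triangleq H_{e^\eps}(\otimes_t\bar P_t\|\otimes_t\bar Q_t)$.
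\end{definition}

No valid accountant that sees only the privacy curves of the steps can report less than $\dL$, because $\{(\bar P_t,\bar Q_t)\}$ is itself a step with the same curve as $\calF_t$.

\begin{definition}[Approximate R\'enyi accountant \cite{mir17,bs16,ps22,bbg20}]
For $\beta\in[0,1)$, let $D^\beta_\alpha(P\|Q)$ be the infimum of $D_\alpha(P'\|Q')$ over distributions with $P\ge(1-\beta)P'$ and $Q\ge(1-\beta)Q'$. With $\rho_t\triangleq\sup_{\calF_t}D_\alpha^{\beta_t}(P\|Q)$, let
\[
\dR(\eps)\triangleq\inf_{\alpha>1,\ \beta_1,\dots,\beta_T}\Big\{\sum_t\beta_t+\frac1\alpha\Big(1-\frac1\alpha\Big)^{\alpha-1}e^{(\alpha-1)(\sum_t\rho_t-\eps)}\Big\}.
\]
\end{definition}

Both $\dL$ and $\dR$ are upper bounds on $\dA$. Fixing all $\beta_t=0$ gives the ordinary R\'enyi accountant used in \cite{bok26}. That accountant has no universal guarantee, since a $(0,\delta)$-DP step can have infinite R\'enyi divergences.

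Our upper bounds use two summaries of a step, its privacy curve and its clipped R\'enyi moments:
\[
\db_t(y)\triangleq\sup_{\calF_t}H_{e^y}(P\|Q),\qquad\Lambda^h_t(\lambda)\triangleq0\vee\sup_{\calF_t}\log\E e^{\lambda(X\wedge h)}\qquad(y,\lambda\ge0,\ h>0).
\]
The Chernoff bound for a set $I\subseteq[T]$ of steps is
\[
B^h_I(r)\triangleq\inf_{\lambda\ge0}\exp\Big(\sum_{t\in I}\Lambda_t^h(\lambda)-\lambda r\Big).
\]
It is at most $1$, and equals $1$ when $r\le0$.

\section{A nearly exact accountant}\label{sec:hybrid}

\subsection{The hybrid accountant}

To bound the probability that the total privacy loss exceeds $x$, we call the loss of a step a \emph{jump} if it exceeds $x/k$. Only $k$ jumps can matter. We enumerate their times and rounded sizes, and apply a R\'enyi bound to the other steps.

\begin{definition}[Hybrid accountant]\label{def:hybrid}
For an integer $k\ge2$ and $x>0$, let $h\triangleq x/k$, $s\triangleq x/k^2$ and $G\triangleq\{h+s,h+2s,\dots,x\}$. For $g\in G$, let $v_t(g)\triangleq\db_t(g-2s)/(1-e^{-s})$. Then
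\[
\dH(x)\triangleq1\wedge\sum_{\substack{A\subseteq[T]\\|A|\le k}}\ \sum_{g\in G^A}\Big(\prod_{t\in A}v_t(g_t)\Big)\,B^h_{[T]\setminus A}\Big(x-\sum_{t\in A}g_t\Big).
\]
\end{definition}

If all steps are equal, a term depends on $A$ only through $|A|$. The bound then takes $k$ convolutions and $O(k^3)$ one-dimensional convex minimizations to evaluate, however large $T$ is.

\begin{theorem}\label{thm:hybrid}
Let $\calF_1,\dots,\calF_T$ be arbitrary steps.
\begin{enumerate}
\item[(a)] For all $k\ge2$ and $x>0$, we have $\dA(x)\le\dH(x)$.
\item[(b)] Let $\eta\in(0,1]$ and $k=\lceil20/\eta\rceil$. There is $C_\eta\le\exp(O(\eta^{-6}))$, depending only on $\eta$, such that
\[
\dH((1+\eta)\eps)\le C_\eta\,\dN(\eps)\qquad\text{for all }\eps\ge\eta.
\]
\end{enumerate}
\end{theorem}

The main tool is a converse to the Chernoff bound. It says that the bound is accurate up to one summand in the threshold and a constant factor in the probability. Moreover, one non-adaptive strategy attains it no matter which few summands are deleted.

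\begin{lemma}\label{lem:converse}
For each integer $K\ge1$ there is $c_K\ge\exp(-O(K^6))$ with the following property. Let $0<h\le Ku$. Let $\calL_1,\dots,\calL_T$ be convex, weakly compact sets of laws on $(-\infty,h]$, each containing the point mass at $0$. Put $\Lambda_t(\lambda)\triangleq\sup_{\calL_t}\log\E e^{\lambda Y}$ and $B_I(r)\triangleq\inf_{\lambda\ge0}\exp(\sum_{t\in I}\Lambda_t(\lambda)-\lambda r)$. Then there is a finite mixture $\Prob$ of products $\pi_1\otimes\dots\otimes\pi_T$, with $\pi_t\in\calL_t$, such that
\[
\Prob\Big(\sum_{t\in I}Y_t\ge r-h-4u\Big)\ge c_KB_I(r)\qquad\text{for all }r\le Ku\text{ and all }I\subseteq[T]\text{ with }|I|\ge T-K.
\]
\end{lemma}

The proof is in Appendix~\ref{app:converse}.

\begin{proof}[Proof sketch of Theorem~\ref{thm:hybrid}]
Part (a) is a union bound. For (b), we use a randomized non-adaptive adversary. At each step, with probability $1-1/k$, it plays the strategy of Lemma~\ref{lem:converse}. Otherwise it guesses a jump size and plays a pair that is likely to produce it. Each jump then costs a constant factor more than in Definition~\ref{def:hybrid}, and there are at most $k$ jumps. The adversary does not know where the jumps will fall, which is why Lemma~\ref{lem:converse} must hold for all $I$ at once. The full proof is in Appendix~\ref{app:hybrid}.
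\end{proof}

\subsection{The cost of adaptivity}

Combining the two parts of Theorem~\ref{thm:hybrid} gives a statement that involves no accountant.

\begin{corollary}\label{cor:adaptive}
Let $\eta\in(0,1]$ and $\eps\ge\eta$. If every non-adaptive composition of $\calF_1,\dots,\calF_T$ is $(\eps,\delta)$-DP, then every adaptive composition is $((1+\eta)\eps,C_\eta\delta)$-DP.
\end{corollary}

Neither kind of slack can be removed: $C_\eta$ must grow at least like $1/\eta$.

\begin{proposition}\label{prop:slack}
For every $\eps>0$ and integer $m\ge1$, there are two steps made of symmetric pairs with $\dA((1+\frac1{2m})\eps)\ge\frac m4\dN(\eps)>0$.
\end{proposition}

\begin{proof}
Let $s=\eps/m$. The first step has one pair, with mass $4^{-i}$ at $is$ for each $i\in[m]$. The second step has $m$ pairs, the $j$th having mass $4^{j-m-1}$ at $(m+1-j)s$. The total loss exceeds $\eps$ only if both losses are positive and $i\ge j$, and then the excess is $(i-j+1)s$. Hence
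\[
0<\dN(\eps)\le4^{-m-1}(1-e^{-s})\sum_{l\ge0}(l+1)4^{-l}=\tfrac{16}9\,4^{-m-1}(1-e^{-s}).
\]
Choosing $j=i$ adaptively gives $\dA(\eps+s/2)\ge m4^{-m-1}(1-e^{-s/2})\ge\frac m24^{-m-1}(1-e^{-s})$.
\end{proof}

\section{The loss of R\'enyi accountants}\label{sec:renyi}

\begin{theorem}\label{thm:renyi}
The approximate R\'enyi accountant loses exactly a factor of two.
\begin{enumerate}
\item[(a)] For each $\eta\in(0,1]$ there is $\delta_\eta>0$ such that, for arbitrary steps, all $\eps\ge\eta$ and all $\delta\in(0,\delta_\eta]$,
\[
\dN(\eps)\le\delta\quad\Longrightarrow\quad\dR((2+\eta)\eps)\le3\delta.
\]
\item[(b)] Fix $\eps>0$ and $b\in[1,2)$. Let $T=2$, and let both steps consist of the symmetric pair with mass $q$ at $\eps$. Then $\dA(\eps)\le q^2$, whereas $\dR(b\eps)/q^2\to\infty$ as $q\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Clipping all losses slightly above $\eps$ costs at most $2\delta$. By Lemma~\ref{lem:converse}, the R\'enyi bound then errs by at most one clipped loss, which is about $\eps$. In (b), the R\'enyi bound behaves as though $b$ jumps could occur with probability $q^b$. The full proof is in Appendix~\ref{app:renyi}.
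\end{proof}

A factor of about three holds with small explicit constants.

\begin{proposition}\label{prop:explicit}
Let $a>\eps\ge0$, $w\triangleq1-e^{\eps-a}$ and $0<\delta\le w^2/8$. If $\dN(\eps)\le\delta$, then $\dR(\eps')\le3\delta$ for
\[
\eps'=a\Big(1+\frac{2\log(4/\delta)}{\log(w/(2\delta))}\Big)+4\delta.
\]
If all steps equal $\calF$, it suffices to assume $H_{e^\eps}(P^{\otimes T}\|Q^{\otimes T})\le\delta$ for every $(P,Q)\in\calF$.
\end{proposition}

The proof is also in Appendix~\ref{app:renyi}. For example, taking $a=1.05$ shows that every $(1,10^{-8})$-DP composition is certified to be $(3.9,3\cdot10^{-8})$-DP. Accounting by self-composition of single pairs is not valid in general \cite{ddr20,lrks25}, and the last sentence of the proposition bounds how wrong it can be.

\section{The loss of lossless accountants}\label{sec:lossless}

\subsection{General mechanisms}

\begin{theorem}\label{thm:lossless}
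There are universal constants $C,c,\delta_0>0$ with the following property. Let $T\ge3$, $L\triangleq\log(1/\delta)$, $0<\eps\le L$ and $0<\delta\le(1-e^{-\eps})^4/16$, and put
\[
\eps_T\triangleq\eps\sqrt{\log T}+\frac{\eps^2}L\log T.
\]
\begin{enumerate}
\item[(a)] For arbitrary steps, $\dN(\eps)\le\delta$ implies $\dL(C\eps_T)\le3\delta$.
\item[(b)] If $\delta\le\delta_0$ and $T\ge L^2$, there is a step made of $O(\log T)$ symmetric pairs whose $T$-fold composition satisfies $\dA(\eps)\le\dR(\eps)\le\delta$, even with all $\beta_t=0$, while $\dL(c\eps_T)\ge c\sqrt\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
A R\'enyi moment is an integral of the privacy curve, so it bounds the curve pointwise. Pointwise bounds survive the supremum over a step, and integrating them back costs a factor of $\log T$. For (b), the $j$th pair runs randomized response with parameter $2^j\tau$ with probability $4^{-j}$. All these pairs have about the same R\'enyi cost, but a dominating pair must pay a constant fraction of that cost for every $j$. The full proof is in Appendix~\ref{app:lossless}.
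\end{proof}

Running both accountants and keeping the better answer does not replace the hybrid accountant.

\begin{corollary}
For all $\eps>0$, $b\in[1,2)$ and $M<\infty$, there are steps with $\dR(b\eps)\wedge\dL(b\eps)>M\dA(\eps)$.
\end{corollary}

\begin{proof}
Pick $\eps_1\in(b\eps/2,\eps)$. Take the two steps of Theorem~\ref{thm:renyi}(b) for $\eps_1$ and $q$. Append the steps of Theorem~\ref{thm:lossless}(b) for $(\eps-\eps_1,q^2)$, with $T$ so large that $c\eps_T\ge b\eps$. Basic composition gives $\dA(\eps)\le2q^2$. Neither $\dR$ nor $\dL$ decreases when steps are added, so the claim follows as $q\to0$.
\end{proof}

\subsection{DP-SGD}

Let $\calF_{p,\sigma}$ be the step formed by one iteration of DP-SGD with fixed-size batches under replace adjacency, over all losses and adjacent datasets. Here $p$ is the sampling rate and $\sigma$ is the noise multiplier. With $\Delta\triangleq2/\sigma$, let $P_{p,\sigma}\triangleq(1-p)\calN(0,1)+p\calN(\Delta,1)$ and $Q_0\triangleq\calN(0,1)$. We use the following known facts.

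\begin{fact}[{\cite{zdw22,lrks25,bebp24}; see \cite[Lemma 2, Propositions 1 and 5]{bok26}}]\label{fact:sgd}
The PLDs of $(P_{p,\sigma},Q_0)$ and $(Q_0,P_{p,\sigma})$ both occur in $\calF_{p,\sigma}$, and for each $\gamma$ one of them maximizes $H_\gamma$ over $\calF_{p,\sigma}$. Moreover, $\sup_{\calF_{p,\sigma}}D_\alpha\le\alpha(e^{\Delta^2}-e^{\Delta^2/2})p^2+O_{\alpha,\sigma}(p^3)$.
\end{fact}

The advantage found in \cite{bok26} is at most a factor of two in the number of iterations. It becomes unbounded once the hyperparameters may be adapted during training.

\begin{proposition}\label{prop:sgd}
The following hold.
\begin{enumerate}
\item[(a)] The curve $\dL$ for $T$ copies of $\calF_{p,\sigma}$ is at most the curve $\dN$ for $2T$ copies.
\item[(b)] For all $\eps,x>0$ and $\delta\in(0,1)$, there are $T$ and finitely many settings $(p_j,\sigma_j)$ such that $T$ copies of $\bigcup_j\calF_{p_j,\sigma_j}$ satisfy $\dR(\eps)\le\delta$, even with all $\beta_t=0$, while $\dL(x)>1/2$.
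\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:sgd}.

\section{Discussion}

We determined the worst-case loss of the two standard accountants, and showed that a combination of their summaries captures the privacy of every composition up to a factor $1+\eta$ in $\eps$ and a constant factor in $\delta$. The same argument shows that adaptive and non-adaptive composition agree to this precision.

Our bound on $C_\eta$ is far too large to predict numerical gains, and we make no claim about the hybrid accountant at typical training parameters. Its validity does not depend on that constant. It would be interesting to know whether $C_\eta$ in Corollary~\ref{cor:adaptive} can be polynomial in $1/\eta$, as Proposition~\ref{prop:slack} permits, and whether the condition $\eps\ge\eta$ can be dropped.

\section*{AI use}
This paper, including its proofs, was written by an AI system.

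\appendix
\section{Deferred details for proofs}

\subsection{Conventions}\label{app:conv}

The PLDs are exactly the laws on $(-\infty,\infty]$ with $\E e^{-X}\le1$, and they form a convex, weakly compact set. Call a step \emph{regular} if its set of PLDs is convex, weakly compact, and contains the point mass at $0$.

We have $\dN(\eps)=\sup\E(1-e^{\eps-\sum_tX_t})_+$ over independent $X_t$ with PLDs from $\calF_t$. This supremum is unchanged if we add the point mass at $0$ to a step (by data processing), take the convex hull (by multilinearity), or take the weak closure (the integrand is bounded and continuous). These operations also leave $\db_t$ and $\Lambda_t^h$ unchanged. So when bounding $\dH$ or $B_I^h$ in terms of $\dN$, we may assume that all steps are regular.

We also use the inequality
\begin{equation}\label{eq:psi}
\psi(z)\triangleq e^{-z}-1+z\ge\frac{z^2}{2+z_+}\qquad(z\in\mathbb R).
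\end{equation}
For $z\le0$ it follows from the Taylor series. For $z>0$ it is equivalent to $\tanh(z/2)\le z/2$.

\subsection{Proof of Lemma~\ref{lem:converse}}\label{app:converse}

We first show that a sum of independent variables cannot avoid a window around its mean that is too wide for one summand to cross.

\begin{lemma}\label{lem:window}
Let $Z_1,\dots,Z_n$ be independent, each taking values in an interval of length $R$. Let $S=\sum_tZ_t$ have variance at most $V$. If $W$ is a closed interval of length at least $R$ that contains $[\E S-1,\E S+1]$, then
\[
\Prob(S\in W)\ge\frac12\wedge\frac1{16V^2+8VR^2}.
\]
\end{lemma}

\begin{proof}
Let $\phi(y)$ be $y-\E S$ clipped to $[-1,1]$. Let $S^{(t)}$ be $S$ with $Z_t$ replaced by an independent copy $Z_t'$. By exchangeability,
\[
\Prob(S\notin W)\le\E[(S-\E S)\phi(S)]=\frac12\sum_t\E\big[(Z_t-Z_t')(\phi(S)-\phi(S^{(t)}))\big].
\]
If neither $S$ nor $S^{(t)}$ lies in $W$, then they lie on the same side of $W$, so $\phi(S)=\phi(S^{(t)})$. Since $\phi$ is $1$-Lipschitz, a second use of exchangeability bounds the right side by $\E[\mathbf 1\{S\in W\}U]$, where $U\triangleq\sum_t(Z_t-Z_t')^2$. Now $\E U\le2V$ and $\Var\,U\le2VR^2$. By Cauchy--Schwarz,
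\[
\Prob(S\notin W)^2\le\Prob(S\in W)\,(4V^2+2VR^2),
\]
which gives the claim.
\end{proof}

We turn to Lemma~\ref{lem:converse}. By scaling, assume $u=1$, so that $h\le K$ and $r\le K$. Put $\lambda_0\triangleq512K^5$ and $\Lambda\triangleq\sum_t\Lambda_t$.

\paragraph*{A monotone path of strategies.} Each $\Lambda_t$ is convex and nonnegative with $\Lambda_t(0)=0$, and its one-sided derivatives lie in $[0,h]$. For $\lambda>0$, call $\E[Ye^{\lambda Y}]/\E e^{\lambda Y}$ the \emph{tilted mean} of a law. Both $e^{\lambda y}$ and $ye^{\lambda y}$ are bounded and continuous on $(-\infty,h]$. So the supremum defining $\Lambda_t(\lambda)$ is attained, and by Danskin's theorem the smallest and largest tilted means of maximizers are $\Lambda_t'(\lambda-)$ and $\Lambda_t'(\lambda+)$. Mixtures of maximizers are maximizers, so every value in between occurs as well.

Let $m_\infty\triangleq\lim_{\lambda\to\infty}\Lambda'(\lambda+)$. For $0\le m<m_\infty$, let $\lambda=\lambda(m)$ be the least $\lambda\ge\lambda_0$ with $\Lambda'(\lambda+)\ge m$. Define
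\[
\mu_t(m)\triangleq\begin{cases}\theta\Lambda_t'(\lambda_0+)&\text{if }\lambda=\lambda_0,\\(1-\theta)\Lambda_t'(\lambda-)+\theta\Lambda_t'(\lambda+)&\text{if }\lambda>\lambda_0,\end{cases}
\]
where $\theta\in[0,1]$ is common to all $t$ and chosen so that $\sum_t\mu_t(m)=m$. As $m$ increases, either $\lambda$ increases, or $\lambda$ stays fixed and $\theta$ increases. By convexity, each $\mu_t$ is therefore nondecreasing. It follows that $\mu_I\triangleq\sum_{t\in I}\mu_t$ is nondecreasing and $1$-Lipschitz for every $I$.

There is a law $\pi_t(m)\in\calL_t$ whose tilted mean at $\lambda(m)$ is $\mu_t(m)$, and whose moment $M_t\triangleq\E e^{\lambda Y}$ satisfies
\begin{equation}\label{eq:Mt}
M_t\ge1,\qquad\text{and}\qquad M_t=e^{\Lambda_t(\lambda)}\ \text{ if }\lambda>\lambda_0.
\end{equation}
If $\lambda>\lambda_0$, take a maximizer. If $\lambda=\lambda_0$, mix the point mass at $0$ with a maximizer of tilted mean $\Lambda_t'(\lambda_0+)$, and use the intermediate value theorem.

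Let $\Prob$ be the uniform mixture of the all-zero law and the laws $\otimes_t\pi_t(m)$, over integers $m<m_\infty$ with $1\le m\le K^2+K$. It has at most $3K^2$ components.

\paragraph*{Choosing a component.} Fix $I$ and $r$. If $r\le4$, the event in the lemma has probability one under the all-zero law. If $B_I(r)=0$, there is nothing to prove. Otherwise $r>4$ and $\sum_{t\in I}\Lambda_t'(\infty)\ge r$.

As $m\uparrow m_\infty$, each $\mu_t(m)$ tends to $\Lambda_t'(\infty)$, since $\mu_t(m)\le\Lambda_t'(\infty)$ and the sums over $t$ converge. Also $\mu_I(0)=0$. Hence the set of $m$ with $\mu_I(m)\in[r-3,r-2]$ is a closed interval of length at least one, and it contains an integer $m$. This integer satisfies $1\le m\le\mu_I(m)+Kh\le K+K^2$. We work under the corresponding component from now on, and all sums are over $t\in I$.

\paragraph*{Tilting.} Let $\widetilde\Prob$ be the product law obtained by giving $Y_t$ the density $e^{\lambda y}/M_t$ with respect to $\pi_t(m)$. By \eqref{eq:Mt},
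\[
\widetilde\E\,\psi(\lambda Y_t)=M_t^{-1}-1+\lambda\mu_t(m)\le\lambda\mu_t(m).
\]
With \eqref{eq:psi}, $Y_t\le h$ and $\mu_I(m)\le K$, this gives
\[
\sum\widetilde\E Y_t^2\le\Big(\frac2\lambda+h\Big)K\le2K^2,\qquad\sum\widetilde\E(Y_t)_-^2\le\frac{2K}{\lambda}\le\frac1{256K^4}.
\]
Let $Z_t\triangleq Y_t\vee(-1)$. Both $\mathbf 1\{Z_t\ne Y_t\}$ and $Z_t-Y_t$ are at most $(Y_t)_-^2$. So some $Z_t$ differs from $Y_t$ with probability at most $1/(256K^4)$, and $\widetilde\E\sum Z_t\in[r-3,r-1]$.

Apply Lemma~\ref{lem:window} with $R=h+1\le2K$, $V=2K^2$ and $W=[r-h-4,r]$. It gives $\widetilde\Prob(\sum Z_t\in W)\ge1/(128K^4)$, and hence $\widetilde\Prob(\sum Y_t\in W)\ge1/(256K^4)$. Undoing the tilt, the chosen component gives $\{\sum Y_t\in W\}$ probability at least
\[
\frac{e^{-\lambda r}\prod_{t\in I}M_t}{256K^4}.
\]
By \eqref{eq:Mt}, the numerator is at least $B_I(r)$ if $\lambda>\lambda_0$, and at least $e^{-\lambda_0K}\ge e^{-\lambda_0K}B_I(r)$ if $\lambda=\lambda_0$. The lemma follows with $c_K=e^{-512K^6}/(768K^6)$. \qed

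\subsection{Proof of Theorem~\ref{thm:hybrid}}\label{app:hybrid}

We use the notation of Definition~\ref{def:hybrid}. Call $(A,g)$ with $|A|\le k$ and $g\in G^A$ a \emph{pattern}, and write $r\triangleq x-\sum_{t\in A}g_t$ for its remainder.

\subsubsection{Validity}

For any adaptive composition, $H_{e^x}$ is at most the probability, in the first world, that $\sum_tX_t>x$. On this event, let $A$ be the set of $t$ with $X_t>h$, or its first $k$ elements if there are more. For $t\in A$, let $g_t\triangleq x\wedge s\lceil X_t/s\rceil\in G$, so that $X_t>g_t-s$. If $r>0$, then $|A|<k$ and $X_t\le g_t$ for all $t\in A$, and therefore $\sum_{t\notin A}(X_t\wedge h)\ge r$.

Now fix a pattern. By Fact~\ref{fact:event}, the conditional probability of $X_t>g_t-s$ given the past is at most $v_t(g_t)$. Taking conditional expectations from $t=T$ down to $t=1$ gives, for every $\lambda\ge0$,
\[
\E\Big[\prod_{t\in A}\mathbf 1\{X_t>g_t-s\}\prod_{t\notin A}e^{\lambda(X_t\wedge h)}\Big]\le\prod_{t\in A}v_t(g_t)\prod_{t\notin A}e^{\Lambda_t^h(\lambda)}.
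\]
Use $\lambda=0$ if $r\le0$, and Markov's inequality otherwise. This shows that the pattern occurs with probability at most $\prod_{t\in A}v_t(g_t)\,B^h_{[T]\setminus A}(r)$. Summing over patterns proves (a).

\subsubsection{Tightness}

Assume that the steps are regular. Let $x=(1+\eta)\eps$ and $\delta=\dN(\eps)$. Since $\dH\le1$, we may assume $\delta\le1/2$. Our choice of $k$ gives $\eps/k\le h\le\eta\eps/10$.

\paragraph*{The total rate of jumps is bounded.} Let $y\triangleq h/2$ and $\zeta\triangleq y/(4+2y)$. We claim that
\begin{equation}\label{eq:rate}
\sum_t\db_t(y)\le C_1\triangleq\frac4{\zeta^2}\vee\frac{\eps+2}{\zeta y}.
\end{equation}
Since $y\ge\eps/(2k)$ and $\eps\ge\eta$, the number $C_1$ is bounded by a polynomial in $1/\eta$.

Compose pairs attaining $\db_t(y)$ non-adaptively, and call the result $(P,Q)$. Let $N$ count the steps whose loss exceeds $y$, and let $n$ be its mean under $P$. Then $n\ge\sum_t\db_t(y)$, and the mean of $N$ under $Q$ is at most $e^{-y}n$. Let $E\triangleq\{N\ge(1-\zeta)n\}$. Chebyshev's inequality gives $P(E)\ge1-1/(\zeta^2n)$. Markov's inequality for $e^{yN}$, together with \eqref{eq:psi}, gives
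\[
Q(E)\le\exp\big(-y(1-\zeta)n+(1-e^{-y})n\big)=e^{-n(\psi(y)-\zeta y)}\le e^{-n\zeta y}.
\]
If $n>C_1$, then $\delta\ge P(E)-e^\eps Q(E)\ge3/4-e^{-2}>1/2$, a contradiction. This proves \eqref{eq:rate}.

\paragraph*{The strategy for small losses.} Let $\calL_t$ be the set of laws of $\xi(X\wedge h)$, where $X$ has a PLD from $\calF_t$ and $\xi$ is an independent Bernoulli variable with mean $1-1/k$. By concavity of the logarithm, the function $\Lambda_t$ of Lemma~\ref{lem:converse} is at least $(1-1/k)\Lambda_t^h$. Hence
\[
B_I((1-1/k)r)\ge B_I^h(r)^{1-1/k}\ge B_I^h(r).
\]
Apply Lemma~\ref{lem:converse} with $K=k$ and $u=h$. Since $(1-1/k)r\ge r-h$ for $r\le x$, we obtain one mixture $\Prob$ such that, for every pattern,
\begin{equation}\label{eq:drift}
\Prob\Big(\sum_{t\notin A}Y_t\ge r-6h\Big)\ge c_kB^h_{[T]\setminus A}(r).
\end{equation}

\paragraph*{The adversary.} Let $\vartheta\triangleq(h\wedge1)/(2C_1)$. First draw and publish a component of $\Prob$. It specifies a pair in each $\calF_t$, which we call the default pair. Then, independently for each $t$, do the following.
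\begin{itemize}
\item With probability $1-1/k$, run the default pair and publish its outcome, marked as such.
\item Otherwise, draw $g\in G$ uniformly and run a pair attaining $\db_t(g-2s)$. Its loss exceeds $g-2s$ with some probability $p\ge\db_t(g-2s)$ in the first world. When this happens, publish $g$ with probability $\vartheta\db_t(g-2s)/p$. In all remaining cases publish $\bot$.
\end{itemize}
The resulting pair $(P,Q)$ is a post-processing of a mixture of non-adaptive compositions, so $H_{e^\eps}(P\|Q)\le\delta$.

At step $t$, the output $g$ has privacy loss at least $g-2s$. Its probability under $P$ is
\[
\frac{\vartheta\,\db_t(g-2s)}{k|G|}\ge c'v_t(g),\qquad\text{where }c'\triangleq\frac{\vartheta(1-e^{-s})}{k^3}\le1.
\]
Put $a_t\triangleq\vartheta\db_t(y)$, so that $\sum_t2a_t\le h\wedge1$ by \eqref{eq:rate}. Since $g-2s\ge y$ for all $g\in G$, the output $\bot$ has probability at least $(1-a_t)/k$ under $P$ and at most $1/k$ under $Q$. Its loss is thus at least $\log(1-a_t)\ge-2a_t$.

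\paragraph*{Realizing all patterns.} Set $Y_t=X_t\wedge h$ at a step that runs its default pair, and $Y_t=0$ at a step that outputs $\bot$. Let $E_{A,g}$ be the event that each $t\in A$ outputs $g_t$, no other step outputs an element of $G$, and $\sum_{t\notin A}Y_t\ge r-6h$. These events are disjoint.

Given the component, the sub-probability law of $Y_t$ under $P$ is at least $1-a_t$ times its law in that component of $\Prob$. Since $\prod_t(1-a_t)\ge e^{-1}$, independence and \eqref{eq:drift} give
\[
P(E_{A,g})\ge e^{-1}c_k(c')^k\Big(\prod_{t\in A}v_t(g_t)\Big)B^h_{[T]\setminus A}(r).
\]
On $E_{A,g}$, the privacy loss of the transcript is at least
\[
\sum_{t\in A}(g_t-2s)+(r-6h)-h\ge x-9h\ge\eps+h.
\]
By Fact~\ref{fact:event}, the union of these events has probability at most $\delta/(1-e^{-h})$. Therefore
\[
\dH(x)\le\frac{e}{c_k(c')^k(1-e^{-h})}\,\delta.
\]
Both $1/c'$ and $1/(1-e^{-h})$ are bounded by polynomials in $1/\eta$, so the constant is at most $\exp(O(\eta^{-6}))$. \qed

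\subsection{Proofs of Theorem~\ref{thm:renyi} and Proposition~\ref{prop:explicit}}\label{app:renyi}

\begin{lemma}\label{lem:clip}
Under either hypothesis of Proposition~\ref{prop:explicit}:
\begin{enumerate}
\item[(i)] $\sum_t\db_t(a)\le2\delta$;
\item[(ii)] $\sum_t\Lambda_t^a(\lambda)\le\lambda a+\log2$ for $\lambda=\frac1{2a}\log\frac w{2\delta}$;
\item[(iii)] $\dR(r+4\delta)\le2\delta+2B^a_{[T]}(r)$ for all $r\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to prove (i) and (ii) for fixed pairs $(P_t,Q_t)$ whose product $(P,Q)$ satisfies $H_{e^\eps}(P\|Q)\le\delta$, and then take suprema. If all steps are equal, these suprema are approached by constant sequences of pairs, so the weaker hypothesis is enough.

(i) Let $E_t$ be the event that the loss of step $t$ exceeds $a$. Put $n\triangleq\sum_tP(E_t)$ and $n'\triangleq\sum_tQ(E_t)\le e^{-a}n$. Retain each $E_t$ independently with probability $\vartheta\le1$, and test whether a retained event occurs. Bonferroni's inequalities give
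\[
\delta\ge\vartheta n-(\vartheta n)^2/2-e^\eps\vartheta n'\ge\vartheta n(w-\vartheta n/2).
\]
If $n\ge w$, choosing $\vartheta n=w$ gives $\delta\ge w^2/2$, which is false. So $n<w$, and $\vartheta=1$ gives $n\le2\delta/w$. The first inequality with $\vartheta=1$ then yields
\[
\sum_tH_{e^a}(P_t\|Q_t)=n-e^an'\le\delta+n^2/2\le2\delta.
\]

(ii) By data processing, we may discard the steps with $\E e^{\lambda(X_t\wedge a)}<1$. For each $i$, let $E$ be the event that $X_{i+1}+\dots+X_j\ge a$ for some $j>i$. Splitting according to the first such $j$ shows that $P(E)\ge e^aQ(E)$. So $P(E)\le\delta/w$ by Fact~\ref{fact:event}.

Cut the steps into consecutive blocks, closing a block as soon as its sum of $X_t\wedge a$ reaches $a$. By independence, at least $j$ blocks are closed with probability at most $(\delta/w)^j$. A closed block has sum below $2a$, and the remainder has sum below $a$. Hence
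\[
\prod_t\E e^{\lambda(X_t\wedge a)}\le e^{\lambda a}\sum_{j\ge0}\big(e^{2\lambda a}\delta/w\big)^j=2e^{\lambda a}.
\]

(iii) Let $\beta_t=\db_t(a)$. For $(P,Q)\in\calF_t$, take $Q'=Q$ and let $P'$ be the normalization of $P\wedge e^aQ$. The mass of this measure is $1-H_{e^a}(P\|Q)\ge1-\beta_t$. So $P\ge(1-\beta_t)P'$, and for every $\lambda>0$,
\[
e^{\lambda D_{1+\lambda}(P'\|Q)}\le(1-\beta_t)^{-1-\lambda}\,\E e^{\lambda(X\wedge a)}.
\]
By (i), $\prod_t(1-\beta_t)\ge1-2\delta\ge e^{-4\delta}$. Thus $\dR(r+4\delta)\le2\delta+e^{4\delta}\exp(\sum_t\Lambda_t^a(\lambda)-\lambda r)$. Use $e^{4\delta}\le2$ and take the infimum over $\lambda$.
\end{proof}

\paragraph*{Proof of Proposition~\ref{prop:explicit}.} Take $\lambda$ as in (ii) and $r=a+\log(4/\delta)/\lambda$. Then $B^a_{[T]}(r)\le\delta/2$, and (iii) applies. \qed

\paragraph*{Proof of Theorem~\ref{thm:renyi}(a).} Let $u=\eta\eps/20$, $a=\eps+u$ and $r=2a+4u=(2+0.3\eta)\eps$. Then $w=1-e^{-u}\ge1-e^{-\eta^2/20}$. To bound $B^a_{[T]}(r)$, assume that the steps are regular. Apply Lemma~\ref{lem:converse} to the laws of $X\wedge a$, with $h=a$ and $K=\lceil46/\eta\rceil$. Applying Fact~\ref{fact:event} to each component, we get
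\[
c_KB^a_{[T]}(r)\le\Prob\Big(\sum_tY_t\ge a\Big)\le\delta/w.
\]
Since $\Lambda_t^a\ge0$, it follows that
\[
B^a_{[T]}((1+\eta/4)r)\le B^a_{[T]}(r)^{1+\eta/4}\le\big(\delta/(c_Kw)\big)^{1+\eta/4}.
\]
If $\delta$ is small enough in terms of $\eta$, the right side is at most $\delta/2$, and also $\delta\le w^2/8$ and $\delta\le\eta^2/32$. The last condition gives $(1+\eta/4)r+4\delta\le(2+\eta)\eps$. Lemma~\ref{lem:clip}(iii) completes the proof. \qed

\paragraph*{Proof of Theorem~\ref{thm:renyi}(b).} The total loss exceeds $\eps$ only if both losses equal $\eps$, so $\dA(\eps)\le q^2$. Consider any $\alpha=1+\lambda$ and $\beta_1,\beta_2$ in the definition of $\dR$. If $\beta_1+\beta_2\ge q^{3/2}$, the bound is at least $q^{3/2}$.

Otherwise, let $\omega$ be the outcome with loss $\eps$. Any admissible $P',Q'$ satisfy $P'(\omega)\ge(q-\beta_t)/(1-\beta_t)$ and $Q'(\omega)\le qe^{-\eps}/(1-\beta_t)$. So for $q\le1/4$,
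\[
e^{\lambda\rho_t}\ge1\vee z,\qquad\text{where }z\triangleq\frac q2\big((1-\sqrt q)e^\eps\big)^\lambda.
\]
Fix $b'\in(b,2)$. Since $(1\vee z)^2\ge z^{b'}$ and $(1-1/\alpha)^{\alpha-1}\ge1/e$, the bound at $b\eps$ is at least
\[
\Big(\frac q2\Big)^{b'}\,\frac{\exp\big(\lambda[(b'-b)\eps+b'\log(1-\sqrt q)]\big)}{e(1+\lambda)}.
\]
For small $q$, the fraction is bounded away from zero, uniformly in $\lambda$ and $q$. Since $b'<2$, the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:lossless}}\label{app:lossless}

Throughout, $w\triangleq1-e^{-\eps}$, so that $w\ge2\delta^{1/4}$.

\subsubsection{Upper bound}

Let $a=2\eps$, $\Gamma=e^a$, and let $\lambda$ be as in Lemma~\ref{lem:clip}(ii). Then $3L/16\le\lambda\eps\le L/4$.

\paragraph*{Moments as integrals of the curve.} For a pair, put $\kappa(\gamma)\triangleq H_\gamma-(1-\gamma)_+$. This equals $\int(\gamma\diff Q-\mathrm dP)_+$ for $\gamma\le1$ and $\int(\mathrm dP-\gamma\diff Q)_+$ for $\gamma\ge1$. So $\kappa$ is nonnegative, $1$-Lipschitz, nondecreasing up to $1$ and nonincreasing afterwards. Integrating $H_\gamma=\E(1-\gamma e^{-X})_+$ gives, for every $\nu>0$,
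\begin{equation}\label{eq:F}
F_\nu\triangleq\int_0^\Gamma\nu(1+\nu)\gamma^{\nu-1}\kappa(\gamma)\diff\gamma=\E e^{\nu(X\wedge a)}-1+\nu\Gamma^\nu H_\Gamma.
\end{equation}
Let $d_t\triangleq\sup_{\calF_t}F_\lambda$. Since $\Gamma^\lambda=\sqrt{w/(2\delta)}$, Lemma~\ref{lem:clip} gives
\begin{equation}\label{eq:d}
\sum_t\log(1+d_t)\le\sum_t\big(\Lambda_t^a(\lambda)+\lambda\Gamma^\lambda\db_t(a)\big)\le\lambda a+\log2+\lambda\sqrt{2w\delta}\le L.
\end{equation}
The last step uses $\sqrt{2w\delta}\le w\le\eps$ and $L\ge4\log2$.

\paragraph*{Pointwise bounds.} Take a pair in $\calF_t$ and $\gamma\le\Gamma$. Restricting the integral $F_\lambda$ to the interval between $1$ and $\gamma$ shows that $(1+\lambda)|\gamma^\lambda-1|\kappa(\gamma)\le d_t$. In particular,
\[
\kappa(1)\le\kappa(e^{-1/\lambda})+1-e^{-1/\lambda}\le\frac{2d_t+2}{1+\lambda}.
\]
These bounds pass to the supremum over $\calF_t$. So the function $\bar\kappa_t$ of the tightly dominating pair satisfies
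\[
\bar\kappa_t(\gamma)\le\frac1{1+\lambda}\Big((2+2d_t)\wedge\frac{d_t}{|\gamma^\lambda-1|}\Big)\qquad(0<\gamma\le\Gamma).
\]

\paragraph*{Integrating at a smaller order.} Let $\ell\triangleq2\log T\ge2$, define $\nu$ by $1/\nu\triangleq\sqrt{2\ell}/\lambda+2\ell/\lambda^2$, and put $\theta\triangleq\nu/\lambda\le1/2$. Both $\nu$ and $\nu^2$ are at most $\lambda^2/(2\ell)$, so
\[
\frac{\nu(1+\nu)}{\lambda(1+\lambda)}\le\theta\wedge\frac1\ell.
\]
Let $\bar X_t$ be the privacy loss of the tightly dominating pair. Substituting $\gamma=e^{z/\lambda}$ in \eqref{eq:F} gives
\[
\E e^{\nu(\bar X_t\wedge a)}-1\le\Big(\theta\wedge\frac1\ell\Big)\int_{\mathbb R}e^{\theta z}\Big((2+2d_t)\wedge\frac{d_t}{|e^z-1|}\Big)\diff z.
\]
The regions $|z|\le1/T$, $1/T<|z|\le1$, $z>1$ and $z<-1$ contribute $O((1+d_t)/T)$, $O(d_t\ell)$, $O(d_t)$ and $O(d_t/\theta)$ to the integral, respectively. So for a universal $C_2\ge1$,
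\[
\E e^{\nu(\bar X_t\wedge a)}\le1+C_2(1/T+d_t)\le e^{C_2/T}(1+d_t)^{C_2}.
\]
By \eqref{eq:d}, the product over $t$ is at most $e^{2C_2L}$.

The measure $\otimes_t(\bar P_t\wedge\Gamma\bar Q_t)$ lies below $\otimes_t\bar P_t$, and has mass at least $1-2\delta$ by Lemma~\ref{lem:clip}(i). Its log-density with respect to $\otimes_t\bar Q_t$ is $\sum_t(\bar X_t\wedge a)$. Therefore
\[
\dL(x)\le2\delta+\Prob\Big(\sum_t(\bar X_t\wedge a)>x\Big)\le2\delta+e^{2C_2L-\nu x}.
\]
This is at most $3\delta$ for $x=(2C_2+1)L/\nu=O(\eps_T)$. \qed

\subsubsection{Lower bound}

Let $\mathrm{RR}(y)$ denote randomized response, whose loss is $y$ with probability $e^y/(1+e^y)$ and $-y$ otherwise. Put
\[
\lambda\triangleq\frac{2L}\eps\ge2,\qquad\tau\triangleq\frac1\lambda\sqrt{\frac L{2T}},\qquad J\triangleq\Big\lfloor\log_4\frac{2T}L\Big\rfloor,\qquad y_j\triangleq2^j\tau\quad(0\le j\le J).
\]
Then $y_j\le1/\lambda$, and $J+1\ge\frac13\log T$ because $T\ge L^2$. The $j$th pair of our step runs $\mathrm{RR}(y_j)$ with probability $4^{-j}$, and outputs $\bot$ otherwise.

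\paragraph*{The R\'enyi accountant.} The loss of $\mathrm{RR}(y_j)$ has mean at most $y_j^2/2$. By Hoeffding's lemma, it satisfies $\E e^{\lambda X}\le e^{\lambda^2y_j^2}\le1+2\lambda^2y_j^2$. So every pair of the step has $\E e^{\lambda X}\le1+2\lambda^2\tau^2=1+L/T$, and $\dR(\eps)\le e^{L-\lambda\eps}=\delta$.

\paragraph*{A dominating pair contains all scales.} Let $(P^\circ,Q^\circ)$ be the pair that, for each $j$, reveals $j$ and runs $\mathrm{RR}(y_j)$ with probability $4^{-j}/32$, and otherwise outputs $\bot$. We claim that any dominating pair of our step dominates $(P^\circ,Q^\circ)$.

Fix $y\ge0$, and let $H_j$ be the divergence $H_{e^y}$ of the $j$th pair. Then
\[
H_j=4^{-j}\,\frac{(1-e^{y-y_j})_+}{1+e^{-y_j}}\in[b_j/4,\,b_j],\qquad\text{where }b_j\triangleq4^{-j}(y_j-y)_+.
\]
We have $\sum_jb_j\le8\max_jb_j$. This is clear if at most one $b_j$ is positive. Otherwise, if $i$ is the first index with $b_i>0$, then $\sum_jb_j\le2^{1-i}\tau$ and $b_{i+1}\ge2^{-i-2}\tau$. Hence
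\[
H_{e^y}(P^\circ\|Q^\circ)=\frac1{32}\sum_jH_j\le\max_jH_j.
\]
All these pairs are symmetric, so the identity $H_\gamma(P\|Q)=1-\gamma+\gamma H_{1/\gamma}(Q\|P)$ extends the inequality to $y<0$. This proves the claim. By Fact~\ref{fact:dom}, $\dL$ is at least the privacy curve of $T$ independent copies of $(P^\circ,Q^\circ)$.

\paragraph*{The loss of these copies is large.} The loss $X$ of $(P^\circ,Q^\circ)$ satisfies $|X|\le1/\lambda$ and $\E X^2=V\triangleq(J+1)\tau^2/32$. Since $\tanh(y/2)\ge y/3$ on $[0,1]$, we have $\E X\ge V/3$. Since $X\ne0$ with probability at most $1/24$, Cauchy--Schwarz gives $\Var\,X\ge V/2$. Note that
\[
TV=\frac{(J+1)L}{64\lambda^2}=\frac{(J+1)\eps^2}{256L}.
\]
Split $[T]$ into $n\triangleq\lfloor L/10\rfloor$ blocks of at least $T/(2n)$ steps each. The sum over a block has variance at least $TV/(4n)=\Omega((J+1)/\lambda^2)$. By the Berry--Esseen theorem, its standardized distribution function is within $O((J+1)^{-1/2})$ of the normal one. If $\delta_0$ is small, then $J$ is large, and each block sum exceeds its mean by one standard deviation with probability at least $1/10$.

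So with probability at least $10^{-n}\ge\delta^{1/4}$, the total loss is at least
\[
TV/3+\tfrac12\sqrt{nTV}\ge2c\,\eps_T
\]
for a universal $c\in(0,1]$. Since $\eps_T\ge\eps$, we conclude that
\[
\dL(c\eps_T)\ge\delta^{1/4}(1-e^{-c\eps})\ge cw\,\delta^{1/4}\ge c\sqrt\delta.
\]
This completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:sgd}}\label{app:sgd}

(a) By data processing, $(P_{p,\sigma}\otimes Q_0,\,Q_0\otimes P_{p,\sigma})$ dominates both pairs in Fact~\ref{fact:sgd}, and hence dominates the tightly dominating pair. Its $T$-fold product is a non-adaptive composition of $2T$ steps. Now apply Fact~\ref{fact:dom}.

(b) Let $\alpha\triangleq1+3\log(1/\delta)/\eps$ and $\nu\triangleq\eps/(2\alpha)$. Choose an integer $m$ with $e^{x/2-m\nu/16}<1/2$. For $\Delta>0$ and $Z\sim\calN(0,1)$, define
\[
\chi_\Delta\triangleq e^{\Delta^2}-1,\qquad W_\Delta\triangleq\frac{e^{\Delta Z-\Delta^2/2}-1}{\sqrt{\chi_\Delta}},\qquad\varphi_\Delta(y)\triangleq\E(W_\Delta-y)_+\quad(y\ge0).
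\]
The variable $W_\Delta$ has mean $0$ and variance $1$, and is at least $-\chi_\Delta^{-1/2}$. So as $\Delta\to\infty$, we have $\varphi_\Delta\le\chi_\Delta^{-1/2}\to0$, while $\int_0^\infty\varphi_\Delta=\frac12\E(W_\Delta)_+^2\to\frac12$. We can therefore choose $\Delta_1,\dots,\Delta_m$ and $0=y_0<y_1<\dots<y_m$ inductively so that $\int_{y_{j-1}}^{y_j}\varphi_{\Delta_j}\ge1/4$ for each $j$.

Set $\sigma_j=2/\Delta_j$ and let $T\to\infty$. Choose rational $p_j$ with $Tp_j^2\chi_{\Delta_j}\ge\nu$ and $Tp_j^2\chi_{\Delta_j}\to\nu$. By Fact~\ref{fact:sgd}, $\sum_t\rho_t\le\alpha\nu+o(1)=\eps/2+o(1)$. Hence $\dR(\eps)\le(1+o(1))\delta^{3/2}$, which is below $\delta$ for large $T$.

Let $(\bar P,\bar Q)$ tightly dominate the step, and let $\bar\kappa$ be its function from Appendix~\ref{app:lossless}. By Fact~\ref{fact:sgd},
\[
\bar\kappa\big(1+y\sqrt{\nu/T}\big)\ge\sqrt{\nu/T}\,\max_j\varphi_{\Delta_j}(y)\qquad(y\ge0).
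\]
The identity $\int_0^\infty\gamma^{-3/2}(a\wedge\gamma b)\diff\gamma=4\sqrt{ab}$ gives
\[
1-\int\sqrt{\mathrm d\bar P\diff\bar Q}=\frac14\int_0^\infty\gamma^{-3/2}\bar\kappa(\gamma)\diff\gamma\ge(1-o(1))\frac{m\nu}{16T}.
\]
Finally, $1-H_\gamma(P\|Q)=\int\mathrm dP\wedge\gamma\diff Q\le\sqrt\gamma\int\sqrt{\mathrm dP\diff Q}$, and the last integral is multiplicative over products. So $1-\dL(x)\le e^{x/2-m\nu/16+o(1)}$, which is below $1/2$ for large $T$. \qed

\end{document}
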